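\documentclass[12pt,letterpaper]{article}
\usepackage[top=2cm, bottom=2cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Convergence Proof for\\ Discrete-Time Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cui, Gaudio and Annaswamy that, under persistent excitation (PE), their estimator drives the error in a time-varying parameter exponentially to a compact set. Two one-line matrix inequalities make the error recursion a contraction, and the triangle inequality finishes the proof. We obtain the original compact set and twice the original decay rate. The original statement contains an index mismatch and a hypothesis that can never hold; our proof follows the indexing of the original proof and does not use that hypothesis. Since the remaining hypotheses allow only one unknown parameter, we also give a tuning under which the conclusion holds for every PE regressor, in every dimension and with either indexing.
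\end{abstract}

\section{Introduction}
\label{sec:intro}
An estimator can follow drifting parameters only if its learning rate neither vanishes nor grows without bound. Cui, Gaudio and Annaswamy \cite{CGA} keep the learning rate in range by a quadratic matrix update, driven by a filtered outer product of the regressor. Their main result \cite[Theorem 1]{CGA} states that, under persistent excitation, a weighted square $V_k$ of the parameter error decays exponentially outside an explicit compact set. This paper simplifies the proof of that theorem.

Results of this type go back to the exponential convergence of recursive least squares (RLS) with a forgetting factor \cite{JJBA}. General forgetting schemes are analyzed in \cite{PPH,LB}. In particular, \cite[Theorem 3]{LB} gives an ultimate bound for drifting parameters, with different constants and with bounds on the gain taken as hypotheses. A continuous-time predecessor of the estimator appears in \cite{GALB}, and a time-varying gain is combined with momentum in \cite{CA}. The only proof of \cite[Theorem 1]{CGA} known to us is the original one. It uses five lemmas, expands the inverse gain by the Woodbury identity with matrix square roots, estimates the remainder, and solves a quadratic inequality in $\sqrt{V_k}$.

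We keep the Lyapunov function and the intermediate gain $\bar\Gamma_k$ of \cite{CGA}, which are part of the statement. Our observation is that the gain $\Gamma_k$ exceeds \emph{both} of its neighbors $\bar\Gamma_k$ and $\bar\Gamma_{k+1}$ by the same fraction $\mu$ of itself. This says at once that the error recursion shrinks $\sqrt{V_k}$ by the factor $1-\mu$. The drift is then handled by the triangle inequality in a time-varying norm, as is usual in contraction analysis \cite{LS}. No result of the cited papers is used.

Sections \ref{sec:pre}--\ref{sec:algo} set out the notation, the problem and the algorithm. Section \ref{sec:main} contains the whole proof, followed by a comparison with the statement in \cite{CGA}. The rest is supplementary: Section \ref{sec:all} gives a tuning that is feasible in every dimension, Section \ref{sec:ex} gives an example, and Section \ref{sec:conc} concludes.

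\section{Preliminaries}
\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order on symmetric matrices. This order is preserved by $A\mapsto C^\top AC$ and is reversed by inversion of positive definite matrices. A scalar inequality $h_1\le h_2$ on the eigenvalues of a symmetric matrix $A$ gives $h_1(A)\preceq h_2(A)$.

\begin{definition}
A bounded sequence $\phi_k\in\R^N$ is persistently exciting (PE) from time $k_1\ge0$, with level $\alpha>0$ and integer window $\Delta T\ge1$, if
\[
\sum_{i=k+1}^{k+\Delta T}\phi_i\phi_i^\top\succeq\alpha I\qquad\text{for all }k\ge k_1 .
\]
\end{definition}
Throughout, $\phi_k$ is PE, and we put
\[
k_2=k_1+\Delta T,\qquad d=\sup_{i\ge k_1}\,(1+\|\phi_i\|^2),\qquad
\Phi_k=\frac{\phi_k\phi_k^\top}{1+\|\phi_k\|^2}.
\]
Thus $0\preceq\Phi_k\preceq I$, and any $\Delta T$ consecutive matrices $\Phi_i$ with $i>k_1$ sum to at least $(\alpha/d)I$.

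\section{Problem Formulation}
\label{sec:prob}
The plants of \cite{CGA} enter the analysis only through the regression $y_k=\phi_k^\top\theta_k^*$, where $\theta_k^*\in\R^N$ is unknown. An estimate $\theta_k$ has parameter error $\tilde\theta_k=\theta_k-\theta_k^*$ and prediction error $e_k=\phi_k^\top\theta_k-y_k=\phi_k^\top\tilde\theta_k$.

\begin{assumption}
\label{ass:1}
The drift $\Delta\theta_k^*=\theta_k^*-\theta_{k-1}^*$ satisfies $\|\Delta\theta_k^*\|\le\Delta^*$ for all $k$.
\end{assumption}

\section{The Adaptive Law}
\label{sec:algo}
Fix $0<\lambda_\Omega<1$, $0<\lambda_\Gamma<1$ and $\kappa,\Gamma_{\max}>0$, and write $\rho=1-\lambda_\Omega$. Starting from $0\preceq\Omega_0\preceq I$ and $\Gamma_0\succ0$, the estimator is
\begin{align}
\theta_{k+1}&=\theta_k-\frac{\lambda_\Gamma\kappa\Gamma_k\phi_ke_k}{1+\|\phi_k\|^2},\label{eq:theta}\\
\Omega_{k+1}&=\rho\,\Omega_k+\Phi_k,\label{eq:Omega}\\
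\Gamma_{k+1}&=\Gamma_k+\lambda_\Gamma(\Gamma_k-\kappa\Gamma_k\Omega_{k+1}\Gamma_k).\label{eq:Gamma}
\end{align}
The filter \eqref{eq:Omega} is the one analyzed in \cite{CGA}: both the convolution formula in Lemmas 2 and 3 there and the splitting of $\Gamma_k$ in the proof of Theorem 1 require it. The displayed algorithm in \cite{CGA} has instead
\begin{equation}
\Omega_{k+1}=\rho\,\Omega_k+\Phi_{k+1}.\label{eq:OmegaP}
\end{equation}
We return to \eqref{eq:OmegaP} in Sections \ref{sec:all} and \ref{sec:ex}.

\section{Stability and Convergence Analysis}
\label{sec:main}
We first bound $\Omega_k$ and $\Gamma_k$, condensing the arguments of \cite[Lemmas 2--5]{CGA}, and then prove the contraction.

\subsection{Boundedness of $\Omega_k$}
Let $\Omega_{\max}=1/\lambda_\Omega$ and $\Omega_{PE}=\rho^{\Delta T-1}\alpha/d$. For either filter,
\begin{equation}
0\preceq\Omega_k\preceq\Omega_{\max}I\quad(k\ge0),\qquad
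\Omega_{k+1}\succeq\Omega_{PE}I\quad(k\ge k_2).\label{eq:Ob}
\end{equation}
The first claim follows by induction from $\rho\,\Omega_{\max}+1=\Omega_{\max}$. The second holds because the last $\Delta T$ inputs of the filter each have weight at least $\rho^{\Delta T-1}$.

\subsection{Boundedness of $\Gamma_k$}
The condition on $\kappa$ in \cite{CGA} is
\begin{equation}
\frac1{\Omega_{PE}}\le\kappa\Gamma_{\max}<
\min\left\{\frac{1+\lambda_\Gamma}{\lambda_\Gamma\Omega_{\max}},\ \frac1{\lambda_\Gamma},\ \frac1{\rho\,\Omega_{\max}}\right\}.\label{eq:kappa}
\end{equation}
Put
\[
f(t)=t+\lambda_\Gamma t(1-\kappa\Omega_{\max}t),\qquad
\Gamma_{PE}=\min\left\{\frac1{\kappa\Omega_{\max}},\ f(\Gamma_{\max})\right\}.
\]
By \eqref{eq:Ob} and \eqref{eq:kappa}, $0<\Gamma_{PE}\le\Gamma_{\max}$. Let $\B$ be the set of symmetric matrices with all eigenvalues in $[\Gamma_{PE},\Gamma_{\max}]$.

\begin{lemma}
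\label{lem:band}
If \eqref{eq:kappa} holds, $k\ge k_2$ and $\Gamma_k\in\B$, then $\Gamma_{k+1}\in\B$.
\end{lemma}
\begin{proof}
Since $\Gamma_{\max}^{-1}I\preceq\kappa\Omega_{k+1}\preceq\kappa\Omega_{\max}I$, we have
\[
f(\Gamma_k)\preceq\Gamma_{k+1}\preceq g(\Gamma_k),\qquad
g(t)=t+\frac{\lambda_\Gamma t}{\Gamma_{\max}}(\Gamma_{\max}-t).
\]
On $[\Gamma_{PE},\Gamma_{\max}]$, the value $g(t)$ is a convex combination of $t$ and $\Gamma_{\max}$, so it is at most $\Gamma_{\max}$. The concave function $f$ is at least $\Gamma_{PE}$ at both endpoints, hence on the whole interval.
\end{proof}

\subsection{Stability and Parameter Convergence}
The intermediate gain and the Lyapunov function of \cite{CGA} are
\[
\bar\Gamma_{k+1}=\Gamma_k-\lambda_\Gamma\kappa\Gamma_k\Phi_k\Gamma_k,\qquad
V_k=\tilde\theta_k^\top\bar\Gamma_k^{-1}\tilde\theta_k .
\]
As observed there, \eqref{eq:theta} then reads
\begin{equation}
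\tilde\theta_{k+1}=(I-\lambda_\Gamma\kappa\Gamma_k\Phi_k)\tilde\theta_k-\Delta\theta^*_{k+1}
=\bar\Gamma_{k+1}\Gamma_k^{-1}\tilde\theta_k-\Delta\theta^*_{k+1}.\label{eq:err}
\end{equation}
We use the constants of \cite{CGA} without change. With minima taken over $t\in\{\Gamma_{PE},\Gamma_{\max}\}$, they are
\begin{gather*}
\bar\Gamma_{\min}=\min_t\, t(1-\lambda_\Gamma\kappa t),\qquad
\Upsilon_{\min}=\min_t\,\lambda_\Gamma t(1-\kappa\rho\,\Omega_{\max}t),\\
\mu_1=\frac{\Upsilon_{\min}\bar\Gamma_{\min}}{\Gamma_{\max}^2\,(1+\lambda_\Gamma\Gamma_{\max}/\bar\Gamma_{\min})},\qquad
c_1=\frac{\Gamma_{\max}^{1/2}}{\bar\Gamma_{\min}},\qquad c_2=\frac1{\bar\Gamma_{\min}}.
\end{gather*}
All are positive by the upper bound in \eqref{eq:kappa}. For any $0<\mu_2<\mu_1$, the compact set is $D_{PE}=\{V\le V_{PE}\}$, where
\[
\sqrt{V_{PE}}=\Delta^*\,\frac{c_1+\sqrt{c_1^2+4c_2(\mu_1-\mu_2)}}{2(\mu_1-\mu_2)}.
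\]

\begin{theorem}
\label{thm:main}
Let $\phi_k$ be PE, let Assumption \ref{ass:1} and \eqref{eq:kappa} hold, and let $\Gamma_{k_2-1},\Gamma_{k_2}\in\B$. Then the estimator \eqref{eq:theta}--\eqref{eq:Gamma} satisfies
\begin{equation}
V_k\le\max\left\{e^{-2\mu_2(k-k_2)}V_{k_2},\ V_{PE}\right\}\qquad\text{for all }k\ge k_2.\label{eq:main}
\end{equation}
In particular, $V_k\le\exp[-\mu_2(k-k_2)]V_{k_2}$ whenever $k\ge k_2$ and $V_k\notin D_{PE}$.
\end{theorem}

\begin{proof}
Define two numbers in $(0,1)$ by
\begin{equation}
\epsilon=\lambda_\Gamma(1-\kappa\rho\,\Omega_{\max}\Gamma_{\max}),\qquad
\mu=\epsilon\,\Gamma_{PE}/\Gamma_{\max}.\label{eq:mu}
\end{equation}
For every $k\ge k_2$, Lemma \ref{lem:band} gives $\Gamma_{k-1},\Gamma_k\in\B$, and concavity gives $\bar\Gamma_k\succeq\Gamma_{k-1}-\lambda_\Gamma\kappa\Gamma_{k-1}^2\succeq\bar\Gamma_{\min}I$. By \eqref{eq:Ob} and \eqref{eq:kappa},
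\begin{align}
\Gamma_k-\bar\Gamma_k&=\lambda_\Gamma(\Gamma_{k-1}-\kappa\rho\,\Gamma_{k-1}\Omega_{k-1}\Gamma_{k-1})
\succeq\epsilon\,\Gamma_{k-1}\succeq\mu\Gamma_k,\label{eq:left}\\
\Gamma_k-\bar\Gamma_{k+1}&=\lambda_\Gamma\kappa\,\Gamma_k(\Omega_{k+1}-\rho\,\Omega_k)\Gamma_k
\succeq\epsilon\,\Gamma_k^2/\Gamma_{\max}\succeq\mu\Gamma_k.\label{eq:right}
\end{align}
So both $\bar\Gamma_{k+1}$ and $\bar\Gamma_k$ are at most $(1-\mu)\Gamma_k$, and therefore
\begin{equation}
\Gamma_k^{-1}\bar\Gamma_{k+1}\Gamma_k^{-1}\preceq(1-\mu)\Gamma_k^{-1}\preceq(1-\mu)^2\bar\Gamma_k^{-1}.\label{eq:key}
\end{equation}
The triangle inequality for the norm $(x^\top\bar\Gamma_{k+1}^{-1}x)^{1/2}$, applied to \eqref{eq:err}, now gives
\begin{equation}
\sqrt{V_{k+1}}\le(1-\mu)\sqrt{V_k}+\Delta^*\bar\Gamma_{\min}^{-1/2}.\label{eq:rec}
\end{equation}

It remains to compare constants. We have $\mu_1\le\mu$, because $\Upsilon_{\min}\le\epsilon\Gamma_{\max}$ and $\bar\Gamma_{\min}\le\Gamma_{PE}$. Also $\Delta^*\bar\Gamma_{\min}^{-1/2}\le c_1\Delta^*\le(\mu_1-\mu_2)\sqrt{V_{PE}}$. Hence
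\[
\sqrt{V_{k+1}}\le(1-\mu_1)\sqrt{V_k}+(\mu_1-\mu_2)\sqrt{V_{PE}}
\le e^{-\mu_2}\max\left\{\sqrt{V_k},\sqrt{V_{PE}}\right\},
\]
and \eqref{eq:main} follows by induction.
\end{proof}

\begin{remark}
The margin in \eqref{eq:right} is the new ingredient; \cite{CGA} uses only $\bar\Gamma_{k+1}\preceq\Gamma_k$. It doubles the rate. It also justifies the stated value of $c_1$, which is reached in \cite{CGA} by dropping a factor $2$ from a cross term.
\end{remark}

\begin{remark}
The initial condition on the gain is implicit in \cite[Theorem 1]{CGA}. That theorem is set up through \cite[Lemma 5]{CGA}, which assumes $\Gamma_{k_2}\in\B$, and its proof uses $\Gamma_{k_2-1}\in\B$ to bound $\bar\Gamma_{k_2}$. Some such condition is needed, since the gain can grow geometrically before the excitation starts, and $\bar\Gamma_{k_2}$ need not then be positive definite. If only $\Gamma_{k_2}\in\B$ is known, our proof applies from time $k_2+1$.
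\end{remark}

\begin{remark}
Theorem \ref{thm:main} omits three hypotheses of \cite{CGA}: a bound on $\|\theta_k^*\|$, further upper bounds on $\lambda_\Gamma$, and the inequality $\alpha\lambda_\Omega(1-\lambda_\Omega)^{\Delta T-1}>d$. The last one says $\Omega_{PE}>\Omega_{\max}$, which contradicts \eqref{eq:Ob}. Read literally, with either filter, \cite[Theorem 1]{CGA} is therefore vacuously true. Our proof does not rely on this, and the hypotheses of Theorem \ref{thm:main} can be met (Section \ref{sec:ex}).
\end{remark}

\section{Stability and Convergence Analysis in Arbitrary Dimension}
\label{sec:all}
Condition \eqref{eq:kappa}, inherited from \cite{CGA}, is itself restrictive. For $k\ge k_2$ it gives
\[
\Phi_k=\Omega_{k+1}-\rho\,\Omega_k\succeq(\Omega_{PE}-\rho\,\Omega_{\max})I\succ0 .
\]
Since $\Phi_k$ has rank at most one, this forces $N=1$. The contraction argument has no such limitation. Write $p=\kappa\Gamma_{\max}$, and replace \eqref{eq:kappa} by
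\begin{equation}
p\ge\frac{4d\,\Delta T}{\alpha},\qquad
\frac{2p}{2p+1}\le\lambda_\Omega<1,\qquad
0<\lambda_\Gamma\le\min\left\{\frac1{2\Delta T},\frac1{8p^2}\right\}.\label{eq:tune}
\end{equation}
These conditions can be satisfied, in the order written, for every PE regressor.

As $\alpha\le d\,\Delta T$, they imply $p\ge4$, $\Omega_{\max}\le9/8$, $p\rho\,\Omega_{\max}\le1/2$ and $\lambda_\Gamma p\le1/32$. So the upper bound in \eqref{eq:kappa} still holds, and $0<\Gamma_{PE}\le\Gamma_{\max}/4$. We define all constants as before. Those in \eqref{eq:mu} satisfy
\[
\lambda_\Gamma/2\le\epsilon\le1/3,\qquad 0<\mu\le\epsilon/4 .
\]

\begin{lemma}
\label{lem:band2}
If \eqref{eq:tune} holds and $\Gamma_{PE}I\preceq\Gamma_{k_1}\preceq\frac12\Gamma_{\max}I$, then $\Gamma_k\in\B$ for all $k\ge k_1$, with either filter.
\end{lemma}
\begin{proof}
Let $k>k_1$, and suppose that $\Gamma_j\in\B$ for $k_1\le j<k$. As in Lemma \ref{lem:band}, the bound $\Omega_k\preceq\Omega_{\max}I$ gives $\Gamma_k\succeq f(\Gamma_{k-1})\succeq\Gamma_{PE}I$. For $k_1\le j<k$, expanding $(\Gamma_{j+1}^{-1}-\Gamma_j^{-1})\Gamma_{j+1}(\Gamma_{j+1}^{-1}-\Gamma_j^{-1})\succeq0$ gives
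\[
\Gamma_{j+1}^{-1}\succeq2\Gamma_j^{-1}-\Gamma_j^{-1}\Gamma_{j+1}\Gamma_j^{-1}
=(1-\lambda_\Gamma)\Gamma_j^{-1}+\lambda_\Gamma\kappa\Omega_{j+1}.
\]
We iterate this over one window, as is done for RLS with forgetting \cite{JJBA}. Put $s=\lambda_\Gamma\Delta T\le1/2$, so that $(1-\lambda_\Gamma)^i\ge1-s$ for $0\le i\le\Delta T$. If $k\le k_2$, then $\Gamma_k^{-1}\succeq(1-s)\Gamma_{k_1}^{-1}\succeq\Gamma_{\max}^{-1}I$. If $k>k_2$, then, since each $\Omega_{j+1}$ dominates the latest input of the filter,
\[
\Gamma_k^{-1}\succeq(1-s)\Bigl(\Gamma_{k-\Delta T}^{-1}+\lambda_\Gamma\kappa\frac\alpha dI\Bigr)
\succeq(1-s)(1+4s)\Gamma_{\max}^{-1}I\succeq\Gamma_{\max}^{-1}I.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:all}
Let $\phi_k\in\R^N$ be PE, and let Assumption \ref{ass:1} and the hypotheses of Lemma \ref{lem:band2} hold. Then \eqref{eq:main} holds with either filter \eqref{eq:Omega} or \eqref{eq:OmegaP}.
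\end{theorem}
\begin{proof}
Let $k\ge k_2$. By Lemma \ref{lem:band2}, $\bar\Gamma_k\succeq\bar\Gamma_{\min}I$ as before. It suffices to show that
\begin{equation}
\Gamma_k^{-1}-\lambda_\Gamma\kappa\Phi_k\preceq(1-\epsilon/2)\bar\Gamma_k^{-1}.\label{eq:goal}
\end{equation}
Indeed, the left side equals $\Gamma_k^{-1}\bar\Gamma_{k+1}\Gamma_k^{-1}$, and $1-\epsilon/2\le(1-\mu)^2$. So the outer inequality in \eqref{eq:key} holds, and the rest of the proof of Theorem \ref{thm:main} is unchanged.

With the filter \eqref{eq:Omega}, inequality \eqref{eq:left} remains valid. It gives $\Gamma_k\succeq\bar\Gamma_k+\epsilon\Gamma_{k-1}\succeq(1+\epsilon)\bar\Gamma_k$, and \eqref{eq:goal} follows by inversion.

With the filter \eqref{eq:OmegaP}, put $X=\lambda_\Gamma\kappa\Gamma_{k-1}^{1/2}\Phi_k\Gamma_{k-1}^{1/2}$. The estimate used in \eqref{eq:left} now gives
\[
\Gamma_k\succeq(1+\epsilon)\Gamma_{k-1}-\lambda_\Gamma\kappa\Gamma_{k-1}\Phi_k\Gamma_{k-1}
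\succeq(1+\epsilon)\Gamma_{k-1}^{1/2}(I-X)\Gamma_{k-1}^{1/2}.
\]
Each eigenvalue $t$ of $X$ satisfies $0\le t\le\lambda_\Gamma p\le1/32$ and $t^2\le\lambda_\Gamma/8\le\epsilon/4$. Hence $(1-t)^{-1}=1+t+t^2/(1-t)\le1+t+\epsilon/3$, and inversion yields
\[
\Gamma_k^{-1}\preceq\frac{1+\epsilon/3}{1+\epsilon}\,\Gamma_{k-1}^{-1}+\lambda_\Gamma\kappa\Phi_k .
\]
The fraction is at most $1-\epsilon/2$ because $\epsilon\le1/3$, and $\Gamma_{k-1}^{-1}\preceq\bar\Gamma_k^{-1}$. This proves \eqref{eq:goal}.
\end{proof}

\section{Numerical Example}
\label{sec:ex}
Let $N=1$, $k_1=0$, $\Delta T=1$, $\phi_0^2=\alpha=1/50$, and $\phi_k=1$ for $k\ge1$. Then $k_2=1$, $d=2$ and $\Omega_{PE}=0.01$. Choose
\[
\Omega_0=\Gamma_0=\Gamma_{\max}=1,\qquad\lambda_\Omega=0.999,\qquad\lambda_\Gamma=0.008,\qquad\kappa=100 .
\]
Condition \eqref{eq:kappa} reads $100\le\kappa<125$, and $\B=[0.00999,1]$. The filter \eqref{eq:Omega} gives $\Gamma_1=1.0072-0.8/51\in\B$, so all hypotheses of Theorem \ref{thm:main} hold for any bounded drift.

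The filter \eqref{eq:OmegaP} gives $\Gamma_1=0.6072\in\B$. For a constant parameter and $\tilde\theta_1\ne0$, we then have $V_{PE}=0$, while
\[
\frac{V_2}{V_1}=\bar\Gamma_1\left(\Gamma_1^{-1}-\lambda_\Gamma\kappa\Phi_1\right)
=\left(1-\frac{0.8}{51}\right)\left(\frac1{0.6072}-0.4\right)>1.2 .
\]
The example also meets the further bounds on $\lambda_\Gamma$ in \cite{CGA}. So, once its unsatisfiable hypothesis is removed, \cite[Theorem 1]{CGA} is false for \eqref{eq:OmegaP} and has to be read with \eqref{eq:Omega}, as in Theorem \ref{thm:main}.

\section{Conclusions}
\label{sec:conc}
The convergence theorem of \cite{CGA} follows from the two inequalities $\bar\Gamma_k\preceq(1-\mu)\Gamma_k$ and $\bar\Gamma_{k+1}\preceq(1-\mu)\Gamma_k$, together with the triangle inequality. This gives the same compact set and twice the rate, under fewer hypotheses. With the tuning \eqref{eq:tune}, the conclusion holds for every PE regressor in every dimension. That tuning is conservative and does not cover the values simulated in \cite{CGA}. The second algorithm of \cite{CGA}, which uses a projection in the absence of excitation, is not treated here.

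\begin{thebibliography}{9}
\bibitem{CGA} Y.~Cui, J.~E. Gaudio, and A.~M. Annaswamy, ``New algorithms for discrete-time parameter estimation,'' arXiv:2103.16653, 2021.
\bibitem{JJBA} R.~M. Johnstone, C.~R. Johnson, R.~R. Bitmead, and B.~D.~O. Anderson, ``Exponential convergence of recursive least squares with exponential forgetting factor,'' \emph{Systems \& Control Letters}, vol.~2, no.~2, pp.~77--82, 1982.
\bibitem{PPH} J.~Parkum, N.~K. Poulsen, and J.~Holst, ``Recursive forgetting algorithms,'' \emph{International Journal of Control}, vol.~55, no.~1, pp.~109--128, 1992.
\bibitem{LB} B.~Lai and D.~S. Bernstein, ``Generalized forgetting recursive least squares: Stability and robustness guarantees,'' arXiv:2308.04259, 2023.
\bibitem{GALB} J.~E. Gaudio, A.~M. Annaswamy, E.~Lavretsky, and M.~A. Bolender, ``Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions,'' arXiv:1911.03810, 2019.
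\bibitem{CA} Y.~Cui and A.~M. Annaswamy, ``Discrete-time high order tuner with a time-varying learning rate,'' arXiv:2303.10250, 2023.
\bibitem{LS} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.
\end{thebibliography}

\end{document}
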